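# Open-Loop Riemannian Frank–Wolfe: Fast Rates from a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chen's fast-rate theorem for the Riemannian Frank–Wolfe method with step size $\eta_k=a/(k+a)$. The theorem states that, for $a>2$, a local Hölderian error bound and local directional scaling imply the rate $O(k^{-1/(1-\theta)})$. Our proof examines one step: the step that produces the largest rescaled error. Smoothness forces the Frank–Wolfe gap to be small at that step, and the hypotheses are applied only there. No induction, nonlinear recurrence lemma, or product estimate is needed, and the explicit bound is slightly sharper than the original. Other choices of rescaling cover the excluded value $a=2$ and recover the $O(k^{-a})$ rate under Riemannian set scaling.

**Keywords:** Riemannian optimization, Frank–Wolfe method, open-loop step sizes, error bounds, maximum principle

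## 1 Introduction

We study the Frank–Wolfe method [4] for minimizing a smooth geodesically convex function on a compact subset of a Riemannian manifold. The step sizes are fixed in advance, as proposed by Dunn and Harshbarger [3]. Weber and Sra [9] proved the rate $O(1/k)$ for this Riemannian Frank–Wolfe (RFW) method. Chen [2, Theorem 4.4] showed that the schedule $a/(k+a)$, $a>2$, attains $O(k^{-1/(1-\theta)})$ under a local error bound of exponent $\theta$ and a local scaling condition.

The obstacle to such results is that the error need not decrease along the iterates. Earlier proofs handle this by comparing the error with a moving threshold at every iteration. Wirth, Kerdreux, and Pokutta [10, Lemma 3.5], following an argument of Bach [1], solve a nonlinear recurrence by a two-case induction on a strengthened estimate. Chen [2, Lemma A.1] extends their lemma from $a=4$ to $a>2$. Wirth, Peña, and Pokutta [11, 12] obtain affine-invariant Euclidean bounds. Their proof in [12, Theorem 4.1] traces the error back to its last threshold crossing and estimates a product of contraction factors.

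Our main contribution is a proof of Chen's theorem that avoids these steps. Write $h_k$ for the error and choose an index $j$ that maximizes $h_{j+1}/\eta_j^b$. Comparing $j$ with $j-1$ bounds the Frank–Wolfe gap at $x_j$ (Lemma 3.2). The choice $b=1$ gives the global rate, and $b=2$ gives the fast rate with its explicit constants (Theorem 4.3). Testing an inequality at the maximum of a weighted quantity is the familiar device behind maximum principles; our point is that nothing more is needed here. Table 1 compares the arguments.

**Table 1.** Proofs of fast open-loop rates.

| Source and geometry | Argument | Auxiliary estimate |
|---|---|---|
| Euclidean FW [10] | threshold cases and strengthened induction | nonlinear recurrence lemma |
| Euclidean FW [12] | threshold cases and last crossing | cumulative product bound |
| RFW [2] | threshold cases and strengthened induction | nonlinear recurrence lemma |
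| RFW (this paper) | one maximizing index | $(1-t)^2\ge1-2t$ |

A second contribution is the case $a=2$, which the recurrence method does not reach [2, Remark A.2]. In Euclidean space, quadratic rates for steps of order $2/k$ are known under other hypotheses: on polytopes [1, 6] and under local dual sharpness [7].

Section 2 fixes the setting. Section 3 proves the maximum principle and the global rate, and Section 4 proves the main theorem. Section 5 contains extensions that the main proof does not use, and Section 6 concludes.

## 2 Problem setting and the oracle

We use the setting of [2]. Let $\mathcal M$ be a connected, complete, finite-dimensional Riemannian manifold with distance $d$. Let $\mathcal X\subset\mathcal M$ be compact with diameter $D>0$, and assume that any two points of $\mathcal X$ are joined by at least one minimizing geodesic lying in $\mathcal X$. The admissible directions at $x\in\mathcal X$ form the set
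$$
\mathcal V(x):=\{v\in T_x\mathcal M:\ \|v\|_x=d(x,\operatorname{Exp}_x v),\ \ \operatorname{Exp}_x(tv)\in\mathcal X\text{ for all }t\in[0,1]\}.
$$
This set contains $0$, is closed by continuity, and consists of vectors of norm at most $D$. It is therefore compact.

Let $f$ be differentiable near $\mathcal X$. Denote its minimum over $\mathcal X$ by $f^\star$ and its set of minimizers by $\mathcal X^\star$, and put
$$
h(x):=f(x)-f^\star,\qquad r(x):=d(x,\mathcal X^\star).
$$

**Assumption 1 (Convexity and smoothness).** There is $L>0$ such that, for all $x\in\mathcal X$, $v\in\mathcal V(x)$, and $t\in[0,1]$,
$$
f(\operatorname{Exp}_x(tv))\le(1-t)f(x)+tf(\operatorname{Exp}_x v),\tag{1}
$$
$$
f(\operatorname{Exp}_x(tv))\le f(x)+t\langle\operatorname{grad}f(x),v\rangle_x+\tfrac L2t^2\|v\|_x^2.\tag{2}
$$

Assumption 1 is in force throughout, and we abbreviate $B:=LD^2/2$. The oracle solutions, their largest length, and the gap are
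$$
\mathcal S(x):=\operatorname*{arg\,min}_{v\in\mathcal V(x)}\langle\operatorname{grad}f(x),v\rangle_x,\qquad
\bar\ell(x):=\max_{v\in\mathcal S(x)}\|v\|_x,\qquad
g(x):=-\min_{v\in\mathcal V(x)}\langle\operatorname{grad}f(x),v\rangle_x .
$$

## 3 Open-loop RFW and a maximum principle

**Algorithm 1.** Fix $a\ge2$ and $x_0\in\mathcal X$. For $k=0,1,\dots$, stop if $g(x_k)=0$. Otherwise, choose any $v_k\in\mathcal S(x_k)$ and set
$$
x_{k+1}=\operatorname{Exp}_{x_k}(\eta_kv_k),\qquad \eta_k=\frac a{k+a}.
$$

The iterates lie in $\mathcal X$ by the definition of $\mathcal V$. Write $h_k=h(x_k)$, $g_k=g(x_k)$, and $\ell_k=\|v_k\|_{x_k}$. All statements concern iterates that are actually generated. Whenever step $j$ is taken, $g_j>0$ and hence $0<\ell_j\le D$.

We begin with the two standard Frank–Wolfe inequalities.

**Lemma 3.1.** *We have $h\le g$ on $\mathcal X$, so the algorithm can stop only at a minimizer. Every step satisfies*
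$$
h_{j+1}\le h_j-\eta_jg_j+\tfrac L2\eta_j^2\ell_j^2.\tag{3}
$$

*Proof.* Choose $v\in\mathcal V(x)$ with $\operatorname{Exp}_xv\in\mathcal X^\star$. Differentiating (1) at $t=0$ gives $\langle\operatorname{grad}f(x),v\rangle_x\le-h(x)$, so $g(x)\ge h(x)$. Inequality (3) is (2) with $(x,v,t)=(x_j,v_j,\eta_j)$. ∎

**Lemma 3.2 (Maximum principle).** *Let $b\in[1,a)$, let $1\le S\le k$ be integers, and let $j$ maximize $h_{j+1}/\eta_j^b$ over $S-1\le j\le k-1$. Then*
$$
h_k\le(\eta_{k-1}/\eta_j)^b\,h_{j+1},\tag{4}
$$
*and either $j=S-1$ or*
$$
g_j\le\frac{aL}{2(a-b)}\,\eta_j\ell_j^2.\tag{5}
$$

*Proof.* Comparing $j$ with $k-1$ gives (4). If $j\ge S$, we can also compare $j$ with $j-1$. Since $\eta_j/\eta_{j-1}=1-\eta_j/a$, Bernoulli's inequality and $h_j\le g_j$ give
$$
h_{j+1}\ge\Bigl(1-\frac{\eta_j}a\Bigr)^bh_j\ge h_j-\frac ba\,\eta_jg_j .
$$
Together with (3), this yields $(1-b/a)\eta_jg_j\le\frac L2\eta_j^2\ell_j^2$, which is (5). ∎

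The case $b=1$ gives the usual global bound.

**Theorem 3.3 (Global rate).** *For every $k\ge1$,*
$$
h_k\le aB\eta_{k-1}=\frac{a^2LD^2}{2(k+a-1)}.
$$

*Proof.* Take $j$ from Lemma 3.2 with $b=S=1$. By (4), it suffices to show that $h_{j+1}\le aB\eta_j$. Either $j=0$ and $\eta_j=1$, or (5) gives $g_j\le aB\eta_j$. In both cases, Lemma 3.1 yields
$$
h_{j+1}\le(1-\eta_j)g_j+B\eta_j^2\le(1-\eta_j)aB\eta_j+B\eta_j^2\le aB\eta_j.\qquad∎
$$

## 4 Fast rates under error bounds and directional scaling

### 4.1 Local conditions and the entry index

The following two hypotheses are those of [2].

**Assumption 2 (Local Hölderian error bound).** For some $c,R_H>0$ and $\theta\in(0,1/2]$, every $x\in\mathcal X$ with $r(x)\le R_H$ satisfies $r(x)\le c\,h(x)^\theta$.

**Definition 4.1 (Local directional scaling).** For $\sigma,R_S>0$, the $(\sigma,R_S)$ scaling condition requires that
$$
\frac{g(x)}{\bar\ell(x)}\ge\sigma\frac{h(x)}{r(x)}\qquad\text{for all }x\in\mathcal X\text{ with }0<r(x)\le R_S .
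$$

Let $\delta$ be the minimum of $h$ on $\{x\in\mathcal X:r(x)\ge\min\{R_H,R_S\}\}$, with $\delta=\infty$ if this set is empty. The set is compact and contains no minimizer, so $\delta>0$. As in [2], an *entry index* is any integer $S\ge1$ such that
$$
\frac{a^2LD^2}{2(S+a-1)}<\delta .
$$
Every sufficiently large integer qualifies.

**Lemma 4.2.** *Suppose that Assumption 2 and the scaling condition hold, and let $S$ be an entry index. Then every step $j\ge S$ satisfies*
$$
h_j^{1-\theta}\le\frac c\sigma\,\frac{g_j}{\ell_j}.\tag{6}
$$

*Proof.* We may assume $h_j>0$. Theorem 3.3 gives $h_j<\delta$, so both local conditions apply at $x_j$. Hence $g_j/\ell_j\ge g_j/\bar\ell(x_j)\ge\sigma h_j/r(x_j)\ge(\sigma/c)h_j^{1-\theta}$. ∎

### 4.2 The fast rate

**Theorem 4.3 (Fast open-loop rate).** *Let $a>2$. Suppose that Assumptions 1 and 2 and the $(\sigma,R_S)$ scaling condition hold, and let $S$ be an entry index. Put*
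$$
p:=\frac1{1-\theta}\in(1,2],\qquad T:=\frac{acLD}{2(a-2)\sigma}.
$$
*Then every iterate with $k\ge S$ satisfies*
$$
h_k\le\max\left\{\Bigl(\frac{\eta_{k-1}}{\eta_{S-1}}\Bigr)^2h_S,\ \ (T\eta_{k-1})^p+\frac{LD^2}2\eta_{k-1}^2\right\}.\tag{7}
$$
*In particular, Algorithm 1 either stops at a minimizer or satisfies $h_k=O(k^{-1/(1-\theta)})$.*

*Proof.* Take $j$ from Lemma 3.2 with $b=2$. If $j=S-1$, then (4) gives the first term of (7). Otherwise, (5), (6), and $\ell_j\le D$ give $h_j^{1-\theta}\le T\eta_j$. By (3),
$$
h_{j+1}\le h_j+B\eta_j^2\le(T\eta_j)^p+B\eta_j^2 .
$$
Substitute this into (4). Since $(\eta_{k-1}/\eta_j)^2\le(\eta_{k-1}/\eta_j)^p$, we obtain $h_k\le(T\eta_{k-1})^p+B\eta_{k-1}^2$. ∎

### 4.3 Comparison with the recurrence argument

Under the same hypotheses and with the same $S$, the explicit bound of [2, Theorem 4.4] is
$$
h_k\le\max\left\{\Bigl(\frac{\eta_{k-2}}{\eta_{S-1}}\Bigr)^ph_S,\ \ (T\eta_{k-2})^p+\frac{LD^2}2\eta_{k-2}^2\right\},
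$$
where $\eta_{-1}=a/(a-1)$. It follows from (7) term by term, because $\eta_{k-1}\le\eta_{S-1}$, $p\le2$, and $\eta_{k-1}\le\eta_{k-2}$. Thus Theorem 4.3 contains the full original statement. A Euclidean bound with a first term like that of (7) appears in [12, Theorem 4.1].

Inequalities (3) and (6) are shared with the earlier proofs, as is the underlying fact that a large gap makes the error contract. The difference lies in how these facts become a bound on $h_k$. The earlier proofs select iterations by a threshold on the error and must then carry an estimate through all later steps, by induction or by a product bound. For a maximizing index, that passage is (4), which holds by definition. The index is also chosen without reference to $c$, $\sigma$, or $\theta$. For this reason, Lemma 3.2 replaces both inductions in [2], the one for the global rate and the one for the fast rate.

## 5 The classical schedule and Riemannian set scaling

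### 5.1 A weight of order $k^{-a}$

Lemma 3.2 requires $b<a$. The exponent $a$ itself can be reached by multiplying the weight by a bounded factor.

**Lemma 5.1.** *Let $\gamma>0$, let $K\ge1$ be an integer with $\gamma\eta_K\le1$, and put $E:=\exp(\gamma a^2/(K+a-1))$. For each $k\ge K$ there is $j\in\{K-1,\dots,k-1\}$ such that*
$$
h_k\le E\Bigl(\frac{j+1+a}{k+a}\Bigr)^ah_{j+1},\tag{8}
$$
*and either $j=K-1$ or both*
$$
2\gamma g_j<L\ell_j^2\qquad\text{and}\qquad2(g_j-h_j)<L\eta_j\ell_j^2.\tag{9}
$$

*Proof.* Set $\omega_i:=(i+a)^{-a}\exp(-\gamma a^2/(i+a-1))$, and let $j+1$ be the first maximizer of $h_i/\omega_i$ over $K\le i\le k$. Comparison with $k$ gives (8). If $j\ge K$, then
$$
\log\frac{\omega_{j+1}}{\omega_j}=-a\log\Bigl(1+\frac1{j+a}\Bigr)+\frac{\gamma a^2}{(j+a-1)(j+a)}\ge-\eta_j+\gamma\eta_j^2 .
$$
Hence $h_{j+1}>(\omega_{j+1}/\omega_j)h_j\ge(1-\eta_j+\gamma\eta_j^2)h_j$, and (3) gives
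$$
g_j-(1-\gamma\eta_j)h_j<\tfrac L2\eta_j\ell_j^2 .
$$
Since $0\le h_j\le g_j$ and $\gamma\eta_j\le1$, the left side is at least $\gamma\eta_jg_j$ and at least $g_j-h_j$. ∎

**Theorem 5.2 (The schedule $2/(k+2)$).** *Let $a=2$, and keep the other hypotheses of Theorem 4.3. Then Algorithm 1 either stops at a minimizer or satisfies $h_k=O(k^{-1/(1-\theta)})$.*

*Proof.* Put $\kappa:=\sigma/c$. If $\theta<1/2$, apply Lemma 3.2 with $b=p<2$. Unless $j=S-1$, inequalities (5) and (6) give $h_j^{1-\theta}\le T'\eta_j$, where $T':=LD/((2-p)\kappa)$. By (3), (4), and $\eta_j^2\le\eta_j^p$,
$$
h_k\le\eta_{k-1}^p\max\{h_S/\eta_{S-1}^p,\ (T')^p+B\},\qquad k\ge S.
$$

If $\theta=1/2$, apply Lemma 5.1 with $\gamma=L/\kappa^2$ and any $K\ge S$ such that $\gamma\eta_K\le1$. Suppose $j\ge K$. By (6) and the first inequality in (9),
$$
h_j\le\frac{g_j^2}{\kappa^2\ell_j^2}<\frac{g_j}2 .
$$
The second inequality in (9) then gives $g_j<L\eta_j\ell_j^2$. Using (6) again and then (3), we find $h_{j+1}\le C\eta_j^2$, where $C:=(LD/\kappa)^2+B$. Since $(j+3)\eta_j\le3$, inequality (8) yields, whether or not $j=K-1$,
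$$
h_k\le\frac{E\max\{(K+2)^2h_K,\ 9C\}}{(k+2)^2},\qquad k\ge K.\qquad∎
$$

### 5.2 Set scaling and spherical balls

Following [8, 2], we say that $\mathcal X$ satisfies the *$\alpha$-Riemannian scaling inequality*, where $\alpha>0$, if
$$
\langle w,v\rangle_x\ge\alpha\|w\|_x\|v\|_x^2
$$
whenever $x\in\mathcal X$, $w\in T_x\mathcal M$, and $v$ maximizes $\langle w,\cdot\rangle_x$ over $\mathcal V(x)$.

Chen's second rate [2, Theorem 5.3] already has a short proof by a product estimate. It also follows from Lemma 5.1, whose weight is modeled on that estimate.

**Corollary 5.3.** *Suppose that $\mathcal X$ satisfies the $\alpha$-Riemannian scaling inequality and that $\nu:=\inf_{x\in\mathcal X}\|\operatorname{grad}f(x)\|_x>0$. Put $M:=L/(\alpha\nu)$ and $K:=\max\{1,\lceil aM/2-a\rceil\}$. Then, for $k\ge K$,*
$$
h_k\le h_K\exp\Bigl(\frac{Ma^2}{2(K+a-1)}\Bigr)\Bigl(\frac{K+a}{k+a}\Bigr)^a .
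$$

*Proof.* Apply Lemma 5.1 with $\gamma=M/2$. At every step, the scaling inequality with $w=-\operatorname{grad}f(x_j)$ gives $L\ell_j^2\le2\gamma g_j$. This rules out (9), so (8) holds with $j=K-1$. ∎

Chen [2, Proposition 5.5] verifies the scaling inequality for spherical balls by means of Lagrange multipliers and Hessian comparison. Both can be avoided by perturbing a point of the oracle geodesic, as is standard for strongly convex sets [5, 8].

**Proposition 5.4.** *A closed ball $\mathcal X$ of radius $R\in(0,\pi/2)$ in the unit sphere $\mathbb S^{n-1}$, $n\ge2$, is geodesically convex and satisfies the scaling inequality with $\alpha=\frac12\cot R$.*

*Proof.* Let $o$ be the center. For distinct $x,z\in\mathcal X$, put $\tau:=d(x,z)\le2R<\pi$ and $v:=\operatorname{Log}_xz$. The minimizing geodesic from $x$ to $z$ is
$$
y_t:=\operatorname{Exp}_x(tv)=\frac{\sin((1-t)\tau)\,x+\sin(t\tau)\,z}{\sin\tau},\qquad 0\le t\le 1.
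$$
Taking inner products with $o$ gives
$$
\cos d(o,y_t)\ge\varphi(t)\cos R,\qquad\varphi(t):=\frac{\cos((t-\frac12)\tau)}{\cos(\tau/2)}\ge1 .
$$
Thus $y_t\in\mathcal X$, and $\mathcal V(x)=\{\xi:\|\xi\|_x<\pi,\ \operatorname{Exp}_x\xi\in\mathcal X\}$. The cosine is $(\sin R)$-Lipschitz on $[0,R]$, so the same inequality gives
$$
R-d(o,y_t)\ge\varepsilon_t:=(\varphi(t)-1)\cot R .
$$
The map $\operatorname{Exp}_x$ is $1$-Lipschitz: at radius $s$, its differential preserves radial lengths and multiplies transverse lengths by $|\sin s|/s$. Therefore $tv+\varepsilon_tu\in\mathcal V(x)$ for every unit vector $u\in T_x\mathbb S^{n-1}$ and all $t<1$ close to $1$.

Now suppose that $v$ maximizes $\langle w,\cdot\rangle_x$ over $\mathcal V(x)$; a zero maximizer satisfies the claim trivially. Choosing $u$ with $\langle w,u\rangle_x=\|w\|_x$ gives $(1-t)\langle w,v\rangle_x\ge\varepsilon_t\|w\|_x$. Divide by $1-t$ and let $t\uparrow1$ to obtain
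$$
\langle w,v\rangle_x\ge\tau\tan(\tau/2)\cot R\,\|w\|_x\ge\tfrac12\cot R\,\|w\|_x\|v\|_x^2.\qquad∎
$$

## 6 Conclusion

The fast open-loop rate of RFW follows from the smoothness inequality at one step, chosen to maximize the rescaled error. The weights $\eta_j$ and $\eta_j^2$ give the global rate and Chen's theorem, with the original entry index and a slightly smaller bound. Further choices of weight extend the rate to the schedule $2/(k+2)$ and recover the rate under set scaling. As in [2], the results assume exact oracles and exponential-map updates.

## References

[1] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.* 3(4), 1251–1277 (2021).

[2] K. Chen. Open-loop Riemannian Frank–Wolfe: fast rates under error bounds and scaling inequalities. arXiv:2608.21598 (2026).

[3] J. C. Dunn and S. Harshbarger. Conditional gradient algorithms with open loop step size rules. *J. Math. Anal. Appl.* 62, 432–444 (1978).

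[4] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 95–110 (1956).

[5] D. Garber and E. Hazan. Faster rates for the Frank–Wolfe method over strongly-convex sets. *Proc. ICML*, 541–549 (2015).

[6] T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127 (2026).

[7] S. Pokutta. Frank–Wolfe beyond $1/t$ convergence. arXiv:2604.28006 (2026).

[8] D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont, and S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583.

[9] M. Weber and S. Sra. Riemannian optimization via Frank–Wolfe methods. *Math. Program.* 199, 525–556 (2023).

[10] E. Wirth, T. Kerdreux, and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. *Proc. AISTATS*, PMLR 206, 77–100 (2023). Numbering follows arXiv:2205.12838.

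[11] E. Wirth, J. Peña, and S. Pokutta. Accelerated affine-invariant convergence rates of the Frank–Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096.

[12] E. Wirth, J. Peña, and S. Pokutta. Adaptive open-loop step-sizes for accelerated convergence rates of the Frank–Wolfe algorithm. arXiv:2505.09886 (2025).
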